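# A Learning-Augmented Algorithm with the Optimal Ratio 1 − 1/e for Edge-Weighted Online Bipartite Matching with Free Disposal and Capacities above a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Edge-weighted Online Bipartite Matching (EOBM) with free disposal, the DULAM algorithm guarantees a preset competitive ratio under any machine learning (ML) prediction. For capacity $k$, this ratio is at most $1-(1+1/k)^{-k}$. We give a randomized algorithm that guarantees any preset ratio up to and including the optimal value $1-1/e$, provided that all capacities exceed a large absolute constant. The guarantee holds in expectation, for instances and predictions that do not depend on the algorithm's random choices. We make no claim about running time.

## 1 OVERVIEW

An instance of EOBM has a set $\mathcal U$ of offline vertices with integer capacities $c_u$. In round $t\in[T]$, an online vertex arrives with weights $w_{u,t}\ge0$ and is assigned to at most one offline vertex. Under **free disposal**, each $u$ keeps the $c_u$ heaviest arrivals assigned to it. The reward $P$ is the total weight kept, and the benchmark is

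$$P^*=\max\Big\{\sum_{u,t}w_{u,t}x_{u,t}\ :\ \sum_t x_{u,t}\le c_u,\ \ \sum_u x_{u,t}\le1,\ \ x_{u,t}\in\{0,1\}\Big\}.$$

The competitive ratio is the infimum of $\mathbb E[P]/P^*$ over instances fixed in advance. Write $\Gamma=1-1/e$.

For capacity $k$, Feldman et al. [2] obtain the ratio $1-(1+1/k)^{-k}=\Gamma-\Theta(1/k)$, which is optimal for deterministic algorithms [3]. Yang's DULAM [1] guarantees any preset ratio up to this value by projecting predictions into a safe set. Other learning-augmented algorithms appear in [10, 11]. For arbitrary capacities, randomized algorithms have reached 0.5086 [6], 0.5368 [7], 0.556 [8] and 0.6 [9]. No algorithm exceeds $\Gamma$ [4, 5]. To our knowledge, $\Gamma$ was not known to be attainable at any finite capacity, even without predictions.

**Contribution.** We attain exactly $\Gamma$ when all capacities are at least an absolute constant $k_0$, for any predictions independent of the algorithm's random choices. The proof has two parts.

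1. We round fractional decisions online with a loss governed by the sum of their squares and by the mass given to lighter edges after heavier ones.
2. We give a dual accounting whose surplus pays for this loss. It uses the fact that the benchmark needs $c_u$ distinct arrivals to fill $u$.

Several ideas come from earlier work. Projection into a safe set is from [1], weight levels are from [6, 12], and exponential prices are from [2, 5]. Rounding by an exponential race appears in [8]. Conditional quantiles along a fixed order, and the use of a fixed point to choose selection probabilities, appear in [9]. Comparison with a run in which one vertex is deleted follows the analysis of Ranking [4, 13].

## 2 ALGORITHM

We use four absolute constants, chosen in this order: a small $\mu>0$, a large $L$, a large integer $n$, and a large integer $k_0$. The constants hidden in $\lesssim$ and $O(\cdot)$ depend on none of them.

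Add to $\mathcal U$ a dummy vertex with capacity $k_0$ and zero weights. Let $\mathcal X$ be the probability simplex on $\mathcal U$. A prediction is any point of $\mathcal X$, such as the vertex with the best predicted score. Section 2.2 defines a *bid* $\beta_{u,t}(x)$ for each candidate decision $x\in\mathcal X$. Given a preset $\eta\ge1/\Gamma$, the safe set is

$$\mathcal D_t=\Big\{x\in\mathcal X:\ \sum_{u'}x_{u'}\beta_{u',t}(x)\ \ge\ \beta_{u,t}(x)-(\Gamma-1/\eta)\,w_{u,t}\quad\forall u\in\mathcal U\Big\}.\tag{1}$$

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. **Inference.** Obtain a prediction $\tilde x_t\in\mathcal X$.
> 2. **Projection.** Let $x_t$ be a point of $\mathcal D_t$ nearest to $\tilde x_t$, breaking ties deterministically.
> 3. **Matching.** Run the race of Section 2.1 on $x_t$, and assign $t$ to the owner of the winning slot.
> 4. **Free disposal.** Each $u$ keeps its $c_u$ heaviest arrivals.
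> 5. **Dual update.** Update the quantities of Section 2.2.

### 2.1 The race

Split each $u$ into $c_u$ *slots*. Call $\lceil\mu c_u\rceil$ of them *rotating* and the others *sorted*. Number the sorted slots of all vertices $1,\dots,M$.

In round $t$, a slot $i$ of $u$ has *rate* $r_{i,t}=x_{u,t}/c_u\le1/k_0$ and a *position* $U_{i,t}\in(0,1)$. Its *clock* is $-\ln(1-U_{i,t})/r_{i,t}$, or $\infty$ if its rate is zero. The slot with the smallest clock wins, and $\sigma_t$ denotes that clock.

**Sorted slots.** Let $W_{i,t}$ be the largest weight won by slot $i$ through round $t$, or 0 if there is none. For $i\le M+1$, let $\mathcal H_{i,t}$ be generated by $\sigma_1,\dots,\sigma_t$ and the wins of each of the sorted slots $1,\dots,i-1$ through round $t$. Let $\Phi$ be the conditional distribution function of $W_{i,t-1}$ given $\mathcal H_{i,t-1}$. With a fresh uniform $\xi_{i,t}\in(0,1)$, set

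$$U_{i,t}=(1-\xi_{i,t})\,\Phi(W_{i,t-1}-)+\xi_{i,t}\,\Phi(W_{i,t-1}).$$

**Rotating slots.** Their initial positions are independent and uniform. Let $h_t\in[\mu,2\mu]$ be their total rate. After the race, every losing rotating slot moves from $U$ to its *residual position* $1-(1-U)e^{r_{i,t}\sigma_t}$. If the winner is rotating, it moves to 1, and then every rotating position is multiplied by $\exp(-r_{i,t}\sigma'_t/h_t)$. Here $\sigma'_t$ is a single fresh $\mathrm{Exp}(1)$ variable.

A sorted slot tends to win when it holds little weight. The rotating slots keep $\mathcal H_{i,t}$ from revealing whether sorted slot $i$ won.

### 2.2 The bids

Fix $u$ and a level $w>0$. Let $r_t=x_{u,t}/c_u$, and let $\nu\le2\mu$ be the fraction of slots of $u$ that rotate. Round $t$ is *heavy* if $w_{u,t}\ge w$ and *light* otherwise. A slot is *uncovered* if it has won no heavy round. Let $q^S_t$ and $q^R_t$ be the expected uncovered fractions of the sorted and rotating slots of $u$ after round $t$. Set $q_t=(1-\nu)q_t^S+\nu q_t^R$.

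Each round receives a *credit* $p_t\in[0,r_t]$, which is zero in light rounds. Let $f_t=p_t/r_t$, with $f_t=1$ if $r_t=0$, and define

$$y_t=\sum_{j\le t}p_j,\quad z_t=1-y_t,\quad V_t=\sum_{j\le t}p_j^2,\quad I_t=\sum_{\text{light }j\le t}r_jy_j,\quad K_t=nV_t+I_t,$$

$$\bar q_t=(1-\nu)\max\{z_t,\ q^S_t-I_t/100\}+\nu\max\{z_t,\ q^R_t\}.$$

We also keep a reserve $R_t$, initially 0, and $n$ *accounts*, initially all 1. Their mean is $\bar\rho_t$. Let $g(\rho)=1-e^{-\rho}$. The level bid $\beta_t$ has three cases.

**Light rounds.** Set $\beta_t=-y_t/12$.

**Early heavy rounds.** These precede the first heavy round $t$ with $K_{t-1}>Lz_{t-1}^2$. Set

$$p_t=\min\Big\{r_t,\frac{z_{t-1}}{2n}\Big\},\qquad R_t=R_{t-1}+\frac{(1-f_t)p_t}{n},\qquad \bar\rho_t=\max\{\bar\rho_{t-1}-p_t,\ \bar q_t+R_t\}.$$

Lower a largest account by $n(\bar\rho_{t-1}-\bar\rho_t)$, and call its new value $\rho'_t$. Set $\beta_t=f_t\,g(\rho'_t)$.

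**Late heavy rounds.** These are the remaining heavy rounds. Let $t_0+1$ be the first of them. They receive no credit, so $y,z,V,R$ and the accounts stay fixed. Let $\varphi_\delta(v)=\min\{1,v^2/\delta^2\}$, extended continuously in $\delta$ to $\delta=0$. With $C_1$ the absolute constant of Lemma 3.6, put

$$\Theta=\frac{500}{\mu}\sqrt{K_{t_0}/L},\qquad F(\delta)=C_1\Theta\,\varphi_\delta(\Theta)+2C_1\mu^{1/4}\sum_{\text{light }j\le t_0}r_j\varphi_\delta(y_j).$$

Keep eight *loads*, initially 0. Add $r_t$ to a smallest load, call its new value $\delta_t$, and set

$$\beta_t=20\,\big(F(\delta_t)-F(1)\big)^++2\bar\rho\,(2-\delta_t/z)^+.$$

Finally, $\beta_{u,t}(x)$ is the integral of $\beta_t$ over all levels $w>0$, computed with $x_t=x$. The integrand is a step function that vanishes above the largest weight seen so far. Bids depend on expectations only, never on the outcomes of the races.

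## 3 ANALYSIS

We show that Algorithm 1 meets its preset ratio.

**Theorem 3.1.** *There is an absolute constant $k_0$ with the following property. Consider EOBM with free disposal and all capacities at least $k_0$, and choose $\eta\ge e/(e-1)$. For any instance and any ML predictions that are independent of the algorithm's random choices, Algorithm 1 is well defined and*

$$\mathbb E[P]\ge P^*/\eta.$$

Taking $\eta=e/(e-1)$ gives the ratio $1-1/e$. A larger $\eta$ relaxes (1), and a prediction that satisfies (1) is used unchanged. The proof gives a very large $k_0$, which we do not compute. Whether $1-1/e$ is attainable at every capacity remains open.

The ratio is optimal by the classical construction of [4, 5]. Take $N$ vertices of capacity $k$. Repeatedly present $k$ unit-weight arrivals adjacent to all remaining vertices, and then remove a uniformly random remaining vertex. The optimum is $kN$. The $j$th removed vertex earns at most $k\min\{1,\sum_{i\le j}1/(N-i+1)\}$ in expectation, and these bounds sum to $(\Gamma+o(1))kN$.

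The theorem follows from an inequality for one vertex and one level.

**Proposition 3.2.** *Suppose all capacities are at least $k_0$. Fix any deterministic $x_1,\dots,x_T\in\mathcal X$, a vertex $u$ and a level $w$. Put*

$$d_t=\Gamma\,\mathbf 1[t\text{ is heavy}]-\beta_t,\qquad \alpha=1-q_T-\sum_t r_t\beta_t.$$

*Then $\sum_{t\in S}d_t\le c_u\alpha$ for every set $S$ of at most $c_u$ rounds.*

**Proof of Theorem 3.1.** Condition on the instance and the predictions, so that each $x_t$ is deterministic.

The positions in round $t$ do not depend on $x_t$. Ties for the smallest clock have probability zero by Lemma 3.3 below. Hence $q^S_t$, $q^R_t$ and the bid vector $\beta(x)$ are continuous in $x=x_t$, and $\mathcal D_t$ is compact. By Brouwer's theorem, the map sending $x$ to the Euclidean projection of $x+\beta(x)$ onto $\mathcal X$ has a fixed point. At that point $x\cdot\beta(x)\ge\max_u\beta_{u,t}(x)$, so $\mathcal D_t$ is nonempty.

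The slots of $u$ hold distinct arrivals, so $u$ earns at least $c_u\int_0^\infty(1-q_T)\,dw$ in expectation. Let $S_u$ be the set of arrivals that the optimum gives to $u$, with unmatched arrivals given to the dummy. Integrating Proposition 3.2 over $w$ and summing over $u$ gives

$$\mathbb E[P]\ge\sum_t\sum_u x_{u,t}\beta_{u,t}(x_t)+\sum_u\sum_{t\in S_u}\big(\Gamma w_{u,t}-\beta_{u,t}(x_t)\big).$$

By (1), the right side is at least $P^*/\eta$. ∎

### 3.1 Properties of the race

Let $\mathcal G_{i,t}$ be generated by $\mathcal H_{i,t-1}$ and $\xi_{1,t},\dots,\xi_{i-1,t}$. It determines the round-$t$ positions of the sorted slots before $i$.

**Lemma 3.3.** *For each $i\le M+1$, the round-$t$ positions of the sorted slots $i,\dots,M$ and of all rotating slots are independent uniforms given $\mathcal G_{i,t}$. Consequently the $\sigma_t$ are independent $\mathrm{Exp}(1)$ variables, and each slot wins with probability equal to its rate.*

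**Proof.** For a sorted slot $i$, the randomized conditional quantile $U_{i,t}$ is uniform given $\mathcal G_{i,t}$ and is $\mathcal G_{i+1,t}$-measurable. It therefore suffices to prove the case $i=M+1$, which we do by induction on $t$.

Condition on $\mathcal G_{M+1,t}$, on $\sigma_t$, and on whether a rotating slot wins. If none wins, the residual positions are independent uniforms by memorylessness.

Otherwise slot $j$ is the winner with probability $r_{j,t}/h_t$, and the other residual positions are independent uniforms. The new positions satisfy

$$-\ln U_{j,t+1}=r_{j,t}\sigma'_t/h_t+E_j,$$

where $E_j=0$ for the winner and the other $E_j$ are independent $\mathrm{Exp}(1)$ variables. This is the decomposition of independent exponential clocks into their minimum, its index and the excesses. So the new positions are independent uniforms.

The last claim follows from the case $i=1$. ∎

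Now fix a slot $i$ of $u$. We use the following notation.

- If $i$ is sorted, the *inner* slots are the sorted slots $i,\dots,M$ and all rotating slots. Put $\mathcal F_t=\mathcal H_{i,t}$.
- If $i$ is rotating, the inner slots are the rotating slots. Put $\mathcal F_t=\mathcal H_{M+1,t}$.

In both cases let $h_t\ge\mu$ denote the total inner rate, and let $\chi_t$ indicate that an inner slot wins. The smallest inner clock is $\mathrm{Exp}(h_t)$, independently of $\mathcal F_{t-1}$ and the remaining clocks. It is an upper bound on $\sigma_t$, and

$$\mathbb E[\chi_t\mid\mathcal F_{t-1}]=h_t\,\mathbb E[\sigma_t\mid\mathcal F_{t-1}].\tag{2}$$

Let $a_t=r_t\sigma_t$. Let $b_t=-\ln(1-r_t\chi_t/h_t)$ for a sorted slot and $b_t=r_t\chi_t\sigma'_t/h_t$ for a rotating slot. On a window of rounds $(s,m]$, define

$$J_t=\exp\sum_{s<j\le t}(b_j-a_j),\qquad \Delta J_t=J_t-J_{t-1},$$

$$X_t=(1-e^{-a_t})J_{t-1},\qquad N_t=X_t+\Delta J_t=e^{-a_t}(e^{b_t}-1)J_{t-1}\ge0.$$

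For a rotating slot $i$, the *reference run* redraws the position of $i$ uniformly before every round. The same induction shows that $\mathcal F_t$ keeps its law and that Lemma 3.3 and (2) still hold. For a sorted slot, the reference run is the real run. Below, $\mathbb P$, $\mathbb E$ and the $L^\kappa$ norms $\|\cdot\|_\kappa$ refer to the reference run. Only finitely many orders $\kappa\ge2$ are used.

**Lemma 3.4.** *Suppose that $\sum_{s<t\le m}r_t\le211$. With sums taken over $(s,m]$:*

*(a) $\|\exp\sum(a_t+b_t)\|_\kappa\lesssim1$.*

*(b) For deterministic $A_t$ and $B_t$,*

$$\Big\|\sum A_t(X_t-r_tJ_{t-1})+\sum B_t\Delta J_t\Big\|_\kappa\lesssim\mu^{-1}\Big(\sum(A_t^2+B_t^2)r_t^2\Big)^{1/2}.$$

*(c) Let $\mathcal N\subseteq(s,m]$ be a union of eight disjoint sets, each of total rate at least $\delta\in[0,1]$. If $v>0$ and $\|H\|_{16}\lesssim v$, then $\mathbb P(\sum_{\mathcal N}X_t<H)^{1/2}\lesssim\varphi_\delta(v)$.*

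**Proof.** Write

$$a_t-r_t=r_t(\sigma_t-1),\qquad b_t-a_t=r_t(\chi_t/h_t-\sigma_t)+(b_t-r_t\chi_t/h_t).$$

The terms $r_t(\sigma_t-1)$ and $r_t(\chi_t/h_t-\sigma_t)$ are martingale differences, each in its own filtration. For a rotating slot, so is the last term, because $\sigma'_t$ is fresh. For a sorted slot, the last term lies in $[0,r_t^2/\mu^2]$.

Given its past, each martingale difference is dominated in absolute value by $(r_t/\mu)(1+\mathrm{Exp}(1))$. For large $k_0$, each $r_t/\mu$ is small and $\sum r_t^2/\mu^2\le1$. The three sums therefore have bounded exponential moments, and Hölder's inequality gives (a).

For (b), consider the partial sums of $A_t(1-e^{-a_t}-r_t)+B_t(e^{b_t-a_t}-1)$. Each summand is a combination of the martingale differences above, plus a remainder of norm $\lesssim(|A_t|+|B_t|)r_t^2/\mu^2$. By Cauchy–Schwarz, the remainders total at most a constant times the claimed bound.

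For martingale differences $D_t$, Burkholder's inequality [14] gives

$$\Big\|\max_t\Big|\sum_{j\le t}D_j\Big|\Big\|_\kappa\lesssim\Big(\sum\|D_j\|_\kappa^2\Big)^{1/2}.$$

So the largest absolute partial sum satisfies the claimed bound. The sum in (b) multiplies these summands by $J_{t-1}$. By summation by parts, this costs a factor of at most $\max J_t+\sum|\Delta J_t|$, which has bounded moments by (a).

For (c), assume $v<\delta$ and set $x=\sqrt{v\delta}/2\le1/2$. We have

$$\sum_{\mathcal N}X_t\ge(\min_t J_t)\Big(1-e^{-\sum_{\mathcal N}a_t}\Big).$$

The event thus implies that $H/\min J_t>x$ or $\sum_{\mathcal N}a_t\le2x$. The first has probability $\lesssim(v/x)^8$. For each of the eight sets,

$$\mathbb P\Big(\sum a_t\le2x\Big)\le e\prod\Big(1+\frac{r_t}{2x}\Big)^{-1}\le\frac{2ex}{\delta}.$$

These eight events are independent, so the total probability is $\lesssim(v/\delta)^4$. ∎

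### 3.2 Coverage bounds

Call credits up to round $m$ *admissible* if:

- $y_m<1$, and the heavy rounds have total rate at most 11;
- every heavy round $t$ satisfies $r_t(y_m-y_t)\le p_t$;
- every heavy round $t$ with $y_{t-1}<1/2$ has $p_t=r_t$.

Admissible credits need not be those of Section 2.2. Define the noise scale

$$\theta_m=\mu^{-1}\Big(V_m+\sum_{\text{light }t\le m}r_t^2y_t^2\Big)^{1/2}.$$

**Lemma 3.5.** *For admissible credits,*

$$q^S_m\le z_m+I_m/100+O(\theta_m^3/z_m^2).\tag{3}$$

*If also $\theta_m\le z_m$, then*

$$q^R_m\le z_m+O(\mu^{-1}\theta_m^3/z_m^2)+\Psi_m(z_m).\tag{4}$$

*Here $\Psi_m(v)\ge0$ is nonincreasing in $v$, is nondecreasing in $m$ along a fixed credit sequence, and satisfies*

$$\int_0^\infty\Psi_m(v)\,dv+\Psi_m(z_m)^2\lesssim\mu^{-3/4}I_m.$$

**Proof.** On any window $(s,m]$, summation by parts gives

$$\sum_{\text{heavy}}f_tX_t=y_m-y_s+\sum_{\text{heavy}}f_t(X_t-r_tJ_{t-1})+\sum_t(y_m-y_t)\Delta J_t.\tag{5}$$

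Define

$$G_{s,m}=z_s-\sum_{\text{heavy}}f_tX_t+\sum_{\text{light}}\Delta J_t.$$

Let $\tau$ be the last round $t$ of the window with $y_{t-1}<1/2$, or $s$ if there is none. Substitute (5) into $G_{s,m}-z_mJ_\tau$. The constant term vanishes, and $\Delta J_t$ has the following coefficient.

| | heavy $t$ | light $t$ |
|---|---|---|
| $t\le\tau$ | $-z_t$ | $y_t$ |
| $t>\tau$ | $-(y_m-y_t)$ | $z_m+y_t\le2y_t$ |

If the window has light rate at most 200, admissibility and Lemma 3.4(b) now give

$$\|G_{s,m}-z_mJ_\tau\|_\kappa\lesssim\theta_m.\tag{6}$$

Let $s^*\ge0$ be the smallest $s$ for which $(s,m]$ has light rate at most 200. Then $y_{s^*}\le I_m/200$.

*Sorted slots.* Let $Q_t$ be the probability, given $\mathcal F_t$, that $i$ is uncovered after round $t$. Before round $t$, it is uncovered exactly when $U_{i,t}<Q_{t-1}$, up to a null event.

Condition on $\mathcal G_{i,t}$, $\sigma_t$ and $\chi_t$. Slot $i$ wins with probability $1-e^{-b_t}$, and then $U_{i,t}=1-e^{-a_t}$. Otherwise $U_{i,t}$ is uniform on $(1-e^{-a_t},1)$. The resulting probability of being uncovered is $\mathcal F_t$-measurable, so it equals $Q_t$. Thus $Q_t=0$ if $Q_{t-1}\le1-e^{-a_t}$, and otherwise

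$$J_tQ_t=J_{t-1}Q_{t-1}+\begin{cases}-X_t&t\text{ heavy},\\ \Delta J_t&t\text{ light}.\end{cases}$$

Zero is absorbing. Starting from $s^*$, we therefore obtain

$$Q_m\le\frac1{J_m}\Big(y_{s^*}+G_{s^*,m}-\sum_{\text{heavy}}(1-f_t)X_t\Big)^+.\tag{7}$$

If the smallest competing clock is $v$, slot $i$ loses with probability $e^{-r_tv}$. Hence

$$\mathbb E[J_{t-1}/J_t\mid\mathcal F_{t-1}]=\mathbb E\big[e^{a_t}\mathbf 1[i\text{ loses}]\mid\mathcal F_{t-1}\big]=1.$$

Also $\mathbb E[X_t/J_t]=1-\mathbb E e^{-b_t}=r_t$. It follows that $\mathbb E[1/J_m]=1$ and $\mathbb E[G_{s^*,m}/J_m]=z_m$. The negative part of $G_{s^*,m}$ is at most $|G_{s^*,m}-z_mJ_\tau|^3/(z_mJ_\tau)^2$. Now (6), (7) and Hölder's inequality give (3).

*Rotating slots: the deleted run.* Let $\hat{\mathbb E}_s$ refer to the run in which $i$ is excluded from all races after round $s$. All rates and update rules stay unchanged. Given this run, the reference run agrees with it throughout $(s,m]$ with probability $e^{-\sum a_t}$. So for $Y$ determined by the rounds of this window,

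$$\hat{\mathbb E}_s[Y]=\mathbb E[\Omega Y],\qquad\Omega=\mathbf 1[i\text{ never wins in }(s,m]]\;e^{\sum a_t}.\tag{8}$$

We claim that, after weighting the deleted run by $J_t$, the history $\mathcal F_t$ and the other rotating positions have their real joint law. Together they form a Markov state, so it suffices to check one round.

By (8), the weight relative to the reference run is $\mathbf 1[i\text{ loses}]e^{b_t}$. It equals 1 if a sorted slot wins. Given $\mathcal F_t$ and a rotating win, the winner $j$ and the value $v=\sigma'_t/h_t$ have density $r_{j,t}e^{-h_tv}$. The weight turns this into the probability density $r_{j,t}e^{-(h_t-r_t)v}$ on $j\ne i$. As in Lemma 3.3, the other positions are then independent uniforms. This proves the claim.

Consequently $\hat{\mathbb E}_s[J_tY]=\hat{\mathbb E}_t[Y]$ whenever $Y$ depends only on rounds after $t$. In particular,

$$\hat{\mathbb E}_sJ_t=1,\qquad\hat{\mathbb E}_sX_t=\hat{\mathbb E}_sN_t=r_t.$$

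In the real run, let $U$ be the position of $i$ after round $s$. Until $i$ wins, the other slots follow the deleted run, and the position of $i$ after round $t$ is $(U-\sum_{s<j\le t}X_j)/J_t$. Since $U$ is uniform and independent of the deleted run, $i$ wins no round of $(s,m]$ with real probability

$$\hat{\mathbb E}_s\Big[\Big(1-\sum_{s<t\le m}X_t\Big)^+\Big].\tag{9}$$

Start from $s=0$, and put $Y_j=J_{j-1}-\sum_{t=j}^mX_t$. Then $Y_{j+1}-Y_j=N_j$. By (9) and the claim, the last win of $i$ through round $m$ is round $j$ with real probability

$$\hat{\mathbb E}_0[Y_{j+1}^+-Y_j^+].\tag{10}$$

*Rotating slots: the estimate.* The slot is covered if its last win is heavy. Put $D=\sum_{\text{heavy}}(1-f_t)X_t$. The intervals $(Y_j,Y_{j+1})$ are disjoint, so their parts in $[-D,0]$ have total length at most $D$. Also $\hat{\mathbb E}_0D=\sum_{\text{heavy}}r_t-y_m$. Summing (10) over heavy $j$ shows that $i$ is uncovered with probability at most

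$$z_m+\sum_{\text{heavy }j}\hat{\mathbb E}_0\big[N_j\mathbf 1[Y_j<-D]\big].$$

Restart the $j$th term at time $j-1$. By (5), its event implies

$$\Xi_j+\sum_{\text{light }t\in(j,m]}(X_t+N_t)>z_m+y_{j-1},$$

where

$$\Xi_j=\sum_{\text{heavy }t\in[j,m]}\big(f_t(X_t-r_tJ_{t-1})+(y_m-y_t)\Delta J_t\big).$$

Let $\ell_j$ be the light rate in $(j,m]$. Put $\Lambda_j=1$ if $\ell_j>1$. Otherwise put $\Lambda_j=\min\{1,\sum_{\text{light }t\in(j,m]}(X_t+N_t)\}$. Define

$$\Psi_m(v)=\sum_{\text{heavy }j\le m}\hat{\mathbb E}_{j-1}\big[N_j\mathbf 1[2\Lambda_j>v+y_{j-1}]\big].$$

This function has the stated monotonicity. Outside the events counted by $\Psi_m(z_m)$, we must have $\ell_j\le1$ and $2\Xi_j>z_m+y_{j-1}$.

For such $j$, Lemma 3.4 gives $\|\Xi_j\|_\kappa\lesssim\theta_m$. Moreover $\|N_j\|_4\lesssim\mu^{-3/4}r_j$, since $\mathbb P(\chi_j=1)=h_j$. By (8) and Hölder's inequality, these events contribute

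$$\lesssim\mu^{-3/4}\theta_m^3\sum_{\text{heavy }j}\frac{r_j}{(z_m+y_{j-1})^3}\lesssim\mu^{-3/4}\frac{\theta_m^3}{z_m^2}.$$

The last step uses $r_j=p_j\le z_m$ when $y_{j-1}<1/2$, and the bound 11 on the total heavy rate. This proves (4) for slot $i$.

It remains to bound $\Psi_m$. For $t>j$, (2) gives

$$\mathbb P(\chi_j=\chi_t=1)=h_t\mathbb E[\chi_j\sigma_t]\lesssim\mu^{7/4}.$$

If $\ell_j\le1$, Hölder's inequality therefore yields

$$\hat{\mathbb E}_{j-1}[N_j(X_t+N_t)]\lesssim r_jr_t\big(\mu^{-3/4}+\mu^{-2}\mu^{21/16}\big)\lesssim\mu^{-3/4}r_jr_t.$$

If $\ell_j>1$, then $\hat{\mathbb E}_{j-1}[N_j\Lambda_j]=r_j\le r_j\ell_j$. The heavy rate before a light round $t$ is at most $22y_t$. Hence

$$\Pi:=2\sum_j\hat{\mathbb E}_{j-1}[N_j\Lambda_j]\lesssim\mu^{-3/4}\sum_jr_j\ell_j\lesssim\mu^{-3/4}I_m.$$

We have $\int\Psi_m\le\Pi$ and $\Psi_m(z_m)\le\min\{11,\Pi/z_m\}$. For $z_m\le v\le1/2$, splitting the sum at $y_{j-1}=v$ also gives $\Psi_m(z_m)\le2v+\Pi/v$. Together these bounds imply $\Psi_m(z_m)\lesssim\sqrt\Pi$. Averaging over slots completes the proof. ∎

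The next lemma shows how fast the remaining slots become covered after the credits stop.

**Lemma 3.6.** *There is an absolute constant $C_1$ with the following property. Suppose admissible credits up to $m$ vanish after $t_0$, and $y_{t_0}\ge1/2$. Suppose the heavy rounds of $(t_0,m]$ split into eight sets, each of rate at least $\delta\in[0,1]$.*

*If $\Theta\ge z_{t_0}+\theta_m$, then*

$$q^S_m\le I_m/100+C_1\Theta\varphi_\delta(\Theta).$$

*If $\Theta\ge z_{t_0}+\theta_{t_0}$, then*

$$q^R_m\le3I_m+C_1\Theta\varphi_\delta(\Theta)+C_1\mu^{-3/4}\sum_{\text{light }j\le t_0}r_j\varphi_\delta(y_j).$$

**Proof.** Both bounds are trivial if $\Theta\ge1/2$. They are also trivial if $s^*>t_0$, since then $I_m\ge100$. Assume neither holds, and let $\mathcal N$ be the set of heavy rounds in $(t_0,m]$.

For a sorted slot, (7) gives

$$\mathbb EQ_m\le y_{s^*}+\|G_{s^*,m}/J_m\|_2\ \mathbb P\Big(\sum_{\mathcal N}X_t<G_{s^*,m}\Big)^{1/2}.$$

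The first bound follows from (6) and Lemma 3.4(c).

For a rotating slot, $-X_t\le\Delta J_t$ gives, for every start $s\in[s^*,t_0]$,

$$1-\sum_{s<t\le m}X_t\le y_s+G_{s,t_0}-\sum_{\mathcal N}X_t.$$

Let $s$ be the later of $s^*$ and the first round with $y_t\ge\Theta$. Then $y_s\le I_m/200+2\Theta$. If the slot is uncovered, one of three cases occurs.

1. It wins no round of $(s,m]$. By (6), (8), (9) and Lemma 3.4(c), this has probability at most $I_m/200+O(\Theta\varphi_\delta(\Theta))$.
2. Its last win is a light round $j\in(s,t_0]$. Restarting (10) at time $j-1$ bounds the probability by
$$\hat{\mathbb E}_{j-1}\Big[N_j\mathbf 1\Big[\sum_{\mathcal N}X_t<y_j+G_{j-1,t_0}\Big]\Big]\lesssim\mu^{-3/4}r_j\varphi_\delta(y_j),$$
where we used $y_j\ge\Theta$.
3. It wins a light round after $t_0$. The total rate of these rounds is at most $2I_m$.

Adding the three cases proves the second bound. ∎

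### 3.3 Proof of Proposition 3.2

We now use the credits of Section 2.2. Since $r_t\le1/k_0\le1/n$, we always have $\theta_t^2\le K_t/(n\mu^2)$.

**Step 1: early rounds.** Let $t$ be an early heavy round. Then $K_t\le2Lz_t^2$. For large $n$, it follows that $\theta_t\le z_t$ and that the error term in (3) is at most $z_t/(8n)$.

Call an early heavy round $j$ *capped* if $p_j<r_j$. Each capped round up to $t$ contributes at least $z_t^2/(4n^2)$ to $V_t$, so there are at most $8Ln$ of them. For large $k_0$, the early heavy rate is therefore at most 2. A capped round has $z_{j-1}<2n/k_0$ and $r_jz_{j-1}\le p_j$. Thus the credits are admissible.

The quantity $\bar q_t$ never increases. In a capped round, (3) shows that it drops by at least $(1-\nu)(p_t-z_t/(8n))\ge p_t/2$. So $\bar q_t+R_t$ never increases, and $0\le\bar\rho_{t-1}-\bar\rho_t\le p_t$. In all rounds,

$$\bar\rho_t\ge\bar q_t+R_t\ge z_t,\qquad q_t\le\bar\rho_t-R_t+I_t/100.\tag{11}$$

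An update lowers the largest account by at most half its value. The accounts therefore stay within a factor 2 of one another.

Put $\omega_t=\bar\rho_t-z_t$. In early heavy rounds, $\omega_t=\max\{\omega_{t-1},\ \bar q_t-z_t+R_t\}$. We claim that

$$\omega_t\le y_t/2.\tag{12}$$

Indeed, $R_t\le y_t/n$, and the rotating slots contribute at most $2\mu y_t$ to $\bar q_t-z_t$. The sorted slots contribute at most $y_t/8$, by three cases.

- If $I_t\ge100y_t$, they contribute 0.
- If $y_t\ge1/2$, they contribute at most $z_t/(8n)$.
- Otherwise they contribute $O(\theta_t^2)=O(y_t/(k_0\mu^2))$.

Let $m$ be an early heavy round. By Lemma 3.5, for all $t\le m$,

$$\omega_t\le\psi(z_t)+R_t,\qquad\psi(v)=C\theta_m^3/v^2+2\mu\Psi_m(v),$$

with $C$ absolute. The function $\psi$ is nonincreasing, and $(R_t-R_{t-1})z_t\le2p_t^2$. Summation by parts gives

$$\sum_{t\le m}(\omega_t-\omega_{t-1})z_t\le z_m\psi(z_m)+\int_{z_m}^1\psi(v)\,dv+2V_m\lesssim\theta_m^2+\mu^{1/4}I_m.$$

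Since $R_m\le2V_m/z_m\le2\theta_m$, the same bound holds for $\omega_m^2$. Therefore

$$\sum_{t\le m}(\omega_t-\omega_{t-1})\bar\rho_t\lesssim\Big(\frac1{n\mu^2}+\mu^{1/4}\Big)K_m,\qquad\bar\rho_m\lesssim z_m+\sqrt{K_m}\lesssim\sqrt L\,z_m.\tag{13}$$

**Step 2: the surplus.** From now on, $z$, $R$, $\bar\rho$ and the accounts $\rho_1,\dots,\rho_n$ denote final values. Let

$$\lambda=\frac1n\sum_i\big(\Gamma-g(\rho_i)\big).$$

In an early heavy round, put $\varepsilon_t=\bar\rho_{t-1}-\bar\rho_t=p_t-(\omega_t-\omega_{t-1})$. Since $g'\ge1/e$ on $[0,1]$,

$$r_t\beta_t=p_tg(\rho'_t)\le\frac1n\int_{\rho'_t}^{\rho'_t+n\varepsilon_t}g(v)\,dv-\frac{n\varepsilon_t^2}{2e}+2(\omega_t-\omega_{t-1})\bar\rho_t.$$

Moreover $n\varepsilon_t^2\ge np_t^2-2(\omega_t-\omega_{t-1})\bar\rho_t$, and the integral terms sum to $1-\bar\rho-\lambda$. By (13), for small $\mu$ and large $n$,

$$\sum_{\text{early heavy}}r_t\beta_t\le1-\bar\rho-\lambda-\frac{nV_T}{2e}+\frac{K_T}{100}.$$

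If there are late rounds, then $z^2<K_{t_0}/L$, and

$$\int_0^\infty F\lesssim\Big(\frac1{L\mu^2}+\mu^{1/4}\Big)K_{t_0},\qquad\bar\rho z\lesssim\frac{K_{t_0}}{\sqrt L}.$$

Late bids are nonincreasing in the load. Hence, for small $\mu$ and large $L$,

$$\sum_{\text{late heavy}}r_t\beta_t\le160\int_0^\infty F+32\bar\rho z\le\frac{K_T}{100},\qquad F(1)\le\int_0^\infty F\le\frac{K_T}{100}.$$

Light rounds contribute exactly $-I_T/12$ to $\sum r_t\beta_t$. Adding the three contributions and then using (11),

$$\alpha\ \ge\ \lambda+\bar\rho-q_T+0.06K_T\ \ge\ \lambda+R+0.05K_T.\tag{14}$$

**Step 3: the largest values of $d_t$.** Let $n_0$ be the number of late heavy rounds with $\beta_t<2\bar\rho$. We claim that

$$\sum_{t\in S}d_t\le c_u(\lambda+R)+2n_0\bar\rho.\tag{15}$$

First replace each early heavy bid by $g(\rho'_t)$. By (13), this changes the sum by at most

$$\sum(1-f_t)\,2\bar\rho_t\lesssim\sqrt L\,n^2R,$$

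which is at most $c_uR$ for large $k_0$.

Put $\lambda_0=\Gamma-g(\max_i\rho_i)$. After the replacement, the rounds satisfy the following bounds.

- The last early round on account $i$ has $d_t=\Gamma-g(\rho_i)$.
- Every other early heavy round has $d_t\le\lambda_0$, because its account was a largest one when it was next used.
- A late heavy round has $d_t\le\lambda_0$, except for $n_0$ rounds with $d_t\le\Gamma\le\lambda_0+2\bar\rho$.
- A light round has $d_t\le y_T/12\le\lambda/2$, because $\lambda\ge(1-\bar\rho)/e\ge y_T/(2e)$ by (12).

If $\lambda_0\ge\lambda/2$, the sum is at most $c_u\lambda_0+n(\lambda-\lambda_0)+2n_0\bar\rho$. Otherwise it is at most $c_u\lambda/2+n\lambda+2n_0\bar\rho$. Since $c_u\ge2n$, both cases give (15).

**Step 4: conclusion.** If $n_0=0$, then (14) and (15) finish the proof. So assume $n_0>0$, which means that there are late rounds. If $z>1/2$, then $K_T>L/4$, and (14) gives $\alpha\ge\Gamma\ge d_t$ for all $t$. So assume also that $z\le1/2$.

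Let $\delta$ be the smaller of 1 and the smallest final load, and put $q^*=F(\delta)-F(1)$. Apply Lemma 3.6 at the first time $m\ge t_0$ at which all loads are at least $\delta$. The heavy rate is then at most $2+8(1+1/k_0)\le11$, so the credits are admissible.

The rotating bound applies because $\Theta\ge z+\theta_{t_0}$. For the sorted slots, let $\ell$ be the light rate in $(t_0,m]$.

- If $\ell\le400\sqrt{K_{t_0}/L}$, then $\Theta\ge z+\theta_m$, and the sorted bound applies.
- Otherwise $2z\le\ell/200\le I_T/100$, and Step 1 gives $q_T^S\le2z+I_T/100\le I_T/50$.

In both cases,

$$q_T\le(1/50+6\mu)I_T+F(\delta)\le q^*+0.04K_T.$$

Since $\lambda+\bar\rho\ge\Gamma$, (14) yields $\alpha\ge\Gamma-q^*$.

Every late heavy round, except possibly the last one on each load, has $\delta_t$ at most the smallest final load. Its bid is therefore at least $20q^*$. Two cases remain.

*Case 1: $q^*\le\bar\rho/10$.* Uncapped early heavy rounds bid at least $g(\bar\rho/2)\ge2q^*$. Light rounds have $d_t\le1/12\le\Gamma-2q^*$. So all but $8Ln+8\le c_u/2$ rounds have $d_t\le\Gamma-2q^*$, and the others have $d_t\le\Gamma$. Hence

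$$\sum_{t\in S}d_t\le c_u(\Gamma-q^*)\le c_u\alpha.$$

*Case 2: $q^*>\bar\rho/10$.* Now $n_0\le8$. Since $n_0>0$, the definition of the late bids shows that some load exceeds $z$. We claim that

$$\alpha\ge\lambda+R+\mu^2z/20.\tag{16}$$

If $I_T\ge\mu^2z$, this follows from (14). Otherwise, for the analysis only, credit the late heavy rounds in order until their credits total $\mu^2z$. Each is credited in full, except possibly the last, which we call $m'$. These credits are admissible, and

$$\theta_{m'}\le\mu^{-1}\big(\sqrt{2L/n}\;z+\mu^2z+I_T\big)\le3\mu z.$$

For small $\mu$, (3) gives

$$q^S_T\le(1-\mu^2)z+I_T/100+O(\mu^3z)\le z+I_T/100-\mu^2z/2.$$

By the definition of $\bar q_T$ and (11), $q_T\le\bar\rho-R+I_T/100-\mu^2z/4$. The first inequality in (14) now gives (16).

Finally, $\bar\rho\lesssim\sqrt L\,z$ by (13), so $16\bar\rho\le c_u\mu^2z/20$ for large $k_0$. Combining (15) and (16) gives $\sum_{t\in S}d_t\le c_u\alpha$. ∎
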